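\documentclass[aps,onecolumn]{revtex4-1}
\usepackage{bm,amsmath,amssymb,amsthm}
\newcommand{\capa}{\mathcal C}
\newcommand{\defi}{\mathcal D}
\newcommand{\loss}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\T}{{\sf T}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Beyond the weak-signal approximation: cubic, half-integer and quartic terms in the capacity of smooth channels with finite input memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We expand the capacity of smooth, possibly nonlinear and non-Gaussian channels as the admissible input amplitude $\Delta$ vanishes. The outputs are conditionally independent, each depends on finitely many scalar inputs, and the Fisher information matrix is nonzero with arbitrary signs. We first extend the Fisher approximation of mutual information to fourth order, uniformly over all inputs on blocks of length $o(\Delta^{-2})$. This gives a variational formula for the capacity. We then compare the capacity with $a_2\Delta^2+a_3\Delta^3$, where $a_2$ and $a_3$ are values of linear programs. The deficit is asymptotic to $\kappa\Delta^3$ or to $\kappa\Delta^{7/2}$ with $\kappa>0$, or else it is $O(\Delta^{18/5})$, and a finite graph condition decides which. A further condition is necessary and sufficient for a deficit $O(\Delta^4)$, and under it we identify the quartic coefficient. The exponent $7/2$ occurs, with an explicit constant, in a quadratic channel whose Fisher matrix is the identity.
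\end{abstract}
\maketitle

\section{Introduction}

The capacity of a channel with memory and an amplitude constraint is seldom available in closed form. Weak-signal expansions are a useful substitute, because they show which properties of the channel and of the input govern the transfer of information. For a fixed number of channel uses, the mutual information (MI) is to leading order
\begin{equation}
I\approx\tfrac12\tr[\mathbf J\,\mathbf C_{\bm\Theta}],
\label{eq:old}
\end{equation}
where $\mathbf J$ is the Fisher information (FI) matrix and $\mathbf C_{\bm\Theta}$ the input covariance \cite{ik,pm93}. Kostal and Lansky \cite{kl} and Kostal \cite{kostal} derived Eq.~(\ref{eq:old}) for channels with memory and inferred the capacity approximation
\begin{equation}
\capa\approx\tfrac12\Delta^2\sum_k|J_k|.
\label{eq:oldcap}
\end{equation}
Here $\Delta$ is the amplitude and $J_k$ is the entry of $\mathbf J$ at lag $k$. As noted in \cite{kostal}, Eq.~(\ref{eq:oldcap}) is too large when no input can match all the signs of the $J_k$. We call such a matrix frustrated. The derivation also lets $\Delta\to0$ at fixed block length, whereas capacity requires the opposite order of limits.

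The closest rigorous results known to us are of two kinds. Higher-order expansions of MI are available in fixed dimension \cite{pv,pm03}. For infinitely many uses, the leading term is known for the information rate of certain fixed stationary inputs \cite{pp,ppm} and for the capacity of peak-limited fading channels \cite{swhl}. Soriaga, Pfister and Siegel \cite{sps} showed that the leading coefficient for binary Gaussian channels with intersymbol interference is a maximal cycle mean in the trellis. Pfister \cite{pfister} treated finite-state channels with Markov inputs at high noise. Our coefficient $a_2$ is such a cycle mean, and we do not claim this description as new.

This paper concerns the terms after the leading one. They cannot be read from expansions in fixed dimension, since an input that maximizes Eq.~(\ref{eq:old}) is often periodic and has information rate zero. We prove a refinement of Eq.~(\ref{eq:old}) that holds on growing blocks (Theorem~\ref{t:block}), turn it into a formula for capacity (Theorem~\ref{t:var}), and classify the resulting expansions (Theorem~\ref{t:class}). Frustration and nonlinearity are both allowed. We assume an amplitude constraint, smoothness, conditionally independent outputs and finite input memory. This class is narrower than the one considered in \cite{kostal}. It contains the Gaussian, gamma and autoregressive noise models of that paper, but not the moving-average model.

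\section{Channel model and information measures}

Write the input as $\Theta_i=\theta_0+\Delta x_i$ with $|x_i|\le1$. Fix $m\ge1$ and let $w_i=(x_{i-m},\dots,x_i)^\T$. All theorems are stated under the following three assumptions.
\begin{enumerate}
\item[(i)] The responses have conditional density $\prod_i f_{\Delta w_i}(r_i)$, where $f_t$, $t\in\mathbb R^{m+1}$, is absolutely continuous with respect to $f_0$.
\item[(ii)] Near $t=0$, the map $t\mapsto u(t)=f_t/f_0-1$ is four times continuously differentiable into $L^5(f_0)$.
\item[(iii)] The FI matrix $\mathbf G$ of the family $f_t$ at $t=0$ is nonzero.
\end{enumerate}
Conditions (i) and (ii) hold for Gaussian, Poisson, Bernoulli or gamma responses whose parameter is a smooth function of the last $m+1$ inputs, with values inside the parameter range. Gaussian autoregressive noise takes this form after whitening.

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of $f_0$ or of its products, and $\E$ averages over the input. We expand
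\begin{equation}
u(t)=v(t)+h(t)+O(|t|^3),
\end{equation}
with $v$ linear and $h$ quadratic, and abbreviate $u_i=u(\Delta w_i)$, $v_i=v(w_i)$. Then $\|v(t)\|^2=t^\T\mathbf Gt$ and $J_k=\sum_jG_{j,j+k}$. On $[-1,\infty)$ the function $(1+y)\ln(1+y)$ is within $O(|y|^5)$ of its quartic Taylor polynomial. Therefore
\begin{equation}
d(t):=D_{\rm KL}[f_t\,\|\,f_0]=d_2(t)+d_3(t)+d_4(t)+O(|t|^5),
\end{equation}
where $d_j$ is a homogeneous polynomial of degree $j$. In particular $d_2=\frac12\|v\|^2$ and $d_3=\langle v,h\rangle-\frac16\int v^3f_0$.

Let $I_n$ be the MI, in nats, between the input and $R_1,\dots,R_n$, and let $p$ be the joint density of these responses. Then
\begin{equation}
I_n=\sum_{i=1}^n\E\,d(\Delta w_i)-D_{\rm KL}[p\,\|\,f_0^{\otimes n}],
\qquad
\capa(\Delta)=\lim_{n\to\infty}\frac1n\sup I_n .
\label{eq:mi}
\end{equation}
The limit is taken at fixed $\Delta$ and exists by subadditivity. There is no feedback.

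\section{Information transfer beyond the leading order}

\subsection{Mutual information on long blocks}

\begin{thm}\label{t:block}
Let
\begin{equation}
Z=\frac12\sum_{i=1}^n\|\E u_i\|^2+\frac{\Delta^4}{2}\sum_{1\le i<j\le n}\|\E\,v_i\otimes v_j\|^2 .
\end{equation}
As $n\Delta^2\to0$, uniformly over all input distributions,
\begin{equation}
I_n=\sum_{i=1}^n\E\,d(\Delta w_i)-Z+o(Z+n\Delta^4).
\label{eq:block}
\end{equation}
\end{thm}

The proof is in Appendix~\ref{a:block}. At fixed $n$, the terms of order $\Delta^2$ in Eq.~(\ref{eq:block}) give Eq.~(\ref{eq:old}), and the error is $o(\Delta^4)$. The sum over pairs depends only on $\mathbf G$ and on second moments of the input.

The range cannot be enlarged to $n\Delta^2=O(1)$. If one random sign is repeated over the unit-noise Gaussian channel and $n\Delta^2\to4$, the explicit terms in Eq.~(\ref{eq:block}) tend to $-2$.

\subsection{Variational formula for the capacity}

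A sequence of signs $x_i=\pm1$ is a walk in the de Bruijn graph $\Gamma_1$, whose vertices are the words of length $m$ and whose edges are the windows $w_i$. A \emph{flow} is a probability distribution on edges with equal inflow and outflow at each vertex. The law of $w_0$ under a stationary binary input $\mu$ is a flow, and every flow $\phi$ arises from a stationary Markov chain. We write $\mu(g)$ or $\phi(g)$ for the mean of $g(w_0)$, and put
\begin{equation}
\beta=\|v(\mathbf 1)\|\,\E x_0,\qquad c_k=\E\,v_0\otimes v_k .
\end{equation}
Thus $\E v_0=\beta e$, where $e=v(\mathbf 1)/\|v(\mathbf 1)\|$, or $e=0$ if $v(\mathbf 1)=0$.

Define
\begin{equation}
a_2=\max_\phi\phi(d_2),\qquad
\tau(y)=\max\{\phi(d_3):\phi(d_2)=a_2,\ \beta=y\},\qquad
a_3=\tau(0),
\end{equation}
with $\max\emptyset=-\infty$. Flows attaining $a_2$ are \emph{ground} flows. They describe the ground states of the Ising chain with couplings $J_k$. Their set is invariant under a change of sign, so $a_3$ is finite. Ground flows with $\beta=0$ and $\phi(d_3)=a_3$ are \emph{optimal}. Let $\Gamma_2\supset\Gamma_3$ be the unions of the supports of the ground flows and of the optimal flows, respectively. We study the deficit
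\begin{equation}
\defi=a(\Delta)-\capa(\Delta),\qquad a(\Delta)=a_2\Delta^2+a_3\Delta^3 .
\end{equation}

\begin{thm}\label{t:var}
Let $\mathbf C_k={\rm Cov}(w_0,w_k)$ and
\begin{equation}
\Phi(\Delta)=\sup_\mu\Big\{\frac{\Delta^2}{2}\tr[\mathbf G\mathbf C_0]+\Delta^3\mu(d_3)
-\frac{\Delta^4}{4}\sum_{k\in\mathbb Z}\tr[\mathbf G\mathbf C_k\mathbf G\mathbf C_k^\T]\Big\},
\label{eq:Phi}
\end{equation}
where $\mu$ ranges over stationary binary inputs. For every $\eta>0$ there is $K_\eta$ such that, for small $\Delta$,
\begin{equation}
|\capa-\Phi|\le\eta\,|a(\Delta)-\Phi|+K_\eta\Delta^4 .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{a:var}. Whenever $\defi/\Delta^4\to\infty$, the theorem gives $\defi$ up to a factor $1+o(1)$. The first term in Eq.~(\ref{eq:Phi}) is Eq.~(\ref{eq:old}) per channel use. The last term penalizes long correlations, and at the optimum it can be much larger than $\Delta^4$.

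\subsection{Classification of the expansions}

To detect periodic patterns we attach a clock to the graphs. Let $P=(2^m)!$, a multiple of the length of every simple cycle. The \emph{lift} $\tilde\Gamma$ of a subgraph $\Gamma$ has vertices and edges labelled additionally by $z\in\mathbb Z/P\mathbb Z$, and each step increases $z$ by one. A \emph{balanced flow} is a flow $\tilde\phi$ on $\tilde\Gamma_3$ such that
\begin{equation}
\sum_w\tilde\phi(w,z)\,v(w)=0\quad\text{for every }z .
\end{equation}
An optimal flow with a uniform clock is balanced, and $\tilde\Gamma_1$ is connected. We can therefore define $j\in\{1,2,3\}$ as the largest index for which a single connected component of $\tilde\Gamma_j$ contains the support of a balanced flow. The channel is of \emph{type} I, II or III according to the value of $j$. It is \emph{regular} if some balanced flow has connected support, which implies type III. These are finite conditions on $\mathbf G$ and $d_3$.

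\begin{thm}\label{t:class}
As $\Delta\to0$,
\begin{align}
\capa&=a_2\Delta^2+(a_3-\kappa)\Delta^3+o(\Delta^3)&&\text{for type I},\\
\capa&=a_2\Delta^2+a_3\Delta^3-\kappa\Delta^{7/2}+o(\Delta^{7/2})&&\text{for type II},\\
\capa&=a_2\Delta^2+a_3\Delta^3+O(\Delta^{18/5})&&\text{for type III},
\end{align}
where $0<\kappa<\infty$. If the channel is not regular, then $\defi/\Delta^4\to+\infty$. If it is regular, then $\capa=a(\Delta)+a_4\Delta^4+o(\Delta^4)$ with the finite coefficient
\begin{equation}
a_4=\sup_{\mu,\xi}\Big\{\mu(d_4)+\dot\tau(\xi)-\frac12\|\xi e+\mu(h)\|^2-\frac12\sum_{k\ge1}\|c_k\|^2\Big\}.
\label{eq:a4}
\end{equation}
Here $\mu$ ranges over stationary inputs on $\Gamma_3$, $\xi$ is real, and $\dot\tau(\xi)=\lim_{s\downarrow0}[\tau(s\xi)-a_3]/s$.
\end{thm}

The proof occupies Appendices~\ref{a:types} and~\ref{a:quartic}. In particular, every channel in the class has a cubic capacity coefficient, and no exponent of the deficit lies strictly between $3$ and $7/2$. By Theorem~\ref{t:var}, $\kappa$ is the limit of $[a(\Delta)-\Phi]/\Delta^\nu$ with $\nu=3$ or $7/2$, so it depends only on $\mathbf G$ and $d_3$. For channels of type III that are not regular, we do not determine the exact order of the deficit, nor whether such channels exist.

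The exponents have a simple interpretation. Keeping a periodic pattern for a time $L$ costs about $\Delta^4L$ per use. Changing it every $L$ steps costs $\Delta^2/L$ if the change must leave $\Gamma_2$, and $\Delta^3/L$ if it need only leave $\Gamma_3$. The best choices of $L$ give $\Delta^3$ and $\Delta^{7/2}$.

\section{Results for particular channels}

In this section $\gamma_k={\rm Cov}(x_0,x_k)$. We bound $\gamma_k$ by counting sign changes, a classical restriction on binary covariances \cite{mcmillan}. Covariance restrictions were used to bound binary-input capacity in \cite{sow}.

\subsection{A quadratic channel with exponent $7/2$}

Let $R_i=\Theta_i+g\,\Theta_{i-1}\Theta_{i-2}+\zeta_i$, with $g>0$, $\theta_0=0$ and independent standard normal $\zeta_i$. The matrix $\mathbf J$ is the identity, so Eq.~(\ref{eq:old}) does not distinguish this channel from the memoryless one. We show that
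\begin{equation}
\capa=\tfrac12\Delta^2+g\Delta^3-\sqrt{g/3}\;\Delta^{7/2}+o(\Delta^{7/2}).
\label{eq:volterra}
\end{equation}

Here $d_3(w_i)=gy_i$ with $y_i=x_ix_{i-1}x_{i-2}$. Four sequences have $y\equiv1$: the constant $+$ and the three shifts of the periodic word $+--$. They form a group under multiplication, and their uniform mixture has mean zero. Hence $a_2=1/2$ and $a_3=g$. With $\rho=\Pr(y_0=-1)$,
\begin{equation}
a(\Delta)-\Phi=\inf_\mu\Big\{\tfrac12\Delta^2\beta^2+2g\rho\Delta^3+\tfrac14\Delta^4\sum_k\gamma_k^2\Big\}.
\label{eq:volloss}
\end{equation}

For an upper bound, divide time into intervals of length $b$ with a uniform offset, and choose one of the four sequences uniformly and independently for each interval. Switch to the new sequence at the first site of its interval where it agrees with the old one. Each actual change creates exactly one $y_i=-1$, so $\rho=3/(4b)$. Group invariance gives $\beta=0$. Up to $O(1/b)$, $\gamma_k$ equals $(1-|k|/b)_+$ when $3$ divides $k$ and zero otherwise, and it vanishes for $|k|>2b$. Thus $\sum\gamma_k^2=1/(6\rho)+O(1)$. The minimum of $2g\rho\Delta^3+\Delta^4/(24\rho)$ is $\sqrt{g/3}\,\Delta^{7/2}$.

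It follows that near-minimizers in Eq.~(\ref{eq:volloss}) have $\beta,\rho\to0$. Since $x_ix_{i+3}=y_{i+2}y_{i+3}$, they satisfy $\gamma_{3l}\ge1-\beta^2-4\rho|l|$, and so $\sum\gamma_k^2\ge[1-o(1)]/(6\rho)$. The two bounds agree, and Theorem~\ref{t:var} gives Eq.~(\ref{eq:volterra}).

\subsection{Linear Gaussian channels}

For these channels $d_3=d_4=0$.

\subsubsection{Frustrated AR(2) noise}

Take unit innovations and the whitening filter $(1,\alpha_1,-\alpha_2)$, with $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2<1$. Then $J_1=\alpha_1(1-\alpha_2)>0$ and $J_2=-\alpha_2<0$. The pair $(\E x_0x_1,\E x_0x_2)$ ranges over the triangle with vertices $(\pm1,1)$ and $(0,-1)$. Hence
\begin{equation}
a_2=\tfrac12J_0+\max(J_1-|J_2|,\,|J_2|),
\end{equation}
which is strictly below the coefficient in Eq.~(\ref{eq:oldcap}).

If $J_1\ne2|J_2|$, the ground states are either constant or shifts of $++--$. Each component of $\tilde\Gamma_2$ is then a cycle with one edge per clock value. A balanced flow on it would force $v=0$ along the cycle, contrary to $a_2>0$. The channel is therefore of type I.

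If $J_1=2|J_2|$, for example at $(\alpha_1,\alpha_2)=(1/2,1/5)$, the ground states are all sequences without runs of length one. Their graph is strongly connected, aperiodic and symmetric under a change of sign, so the channel is regular. The cubic term thus vanishes exactly on this curve.

\subsubsection{AR(1) noise}

Let the noise covariance be $\varrho^{|k|}$ with $0<|\varrho|<1$, and put $E=(1+|\varrho|)/(1-|\varrho|)$. Then $|J_1|=|\varrho|/(1-\varrho^2)$. By alternating signs we may assume $\varrho<0$. An input with sign-change probability $\rho$ has $\mu(d_2)=E/2-2|J_1|\rho$ and $\gamma_k\ge1-\beta^2-2\rho|k|$. Also $\tr[\mathbf G\mathbf C_k\mathbf G\mathbf C_k^\T]=(E\gamma_k+O(\rho))^2$.

As $\beta,\rho\to0$, the penalty in Eq.~(\ref{eq:Phi}) is therefore at least $[1-o(1)]E^2\Delta^4/(12\rho)$. Independent fair signs on intervals of length $1/(2\rho)$ attain this value. Optimizing $\rho$ as above gives
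\begin{equation}
\capa=\tfrac12E\Delta^2-E\sqrt{2|J_1|/3}\;\Delta^3+o(\Delta^3).
\end{equation}

\section{Conclusions}

For smooth amplitude-constrained channels with conditionally independent outputs and finite input memory, we have extended the FI approximation to growing blocks and to the capacity itself. The next term is controlled by how the optimal input patterns connect to one another. This gives necessary and sufficient conditions for a deficit of order $\Delta^3$, of order $\Delta^{7/2}$, or $O(\Delta^4)$, and in each case the normalized deficit converges. Nonregular channels of type III, infinite input memory and general dependence on past responses remain to be understood.

\appendix

\section{Mutual information on long blocks}\label{a:block}

For a bounded random vector $y=(y_1,\dots,y_n)$ with components in $L^2(f_0)$, put
\begin{equation}
N(y)=\Big(\sum_{i,j}\|\E\,y_i\otimes y_j\|^2\Big)^{1/4}.
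\end{equation}
This is the Schatten 4-norm of the operator $\chi\mapsto\E[\chi y]$ on square-integrable random variables. So $N$ satisfies the triangle inequality, and centering $y$ does not increase it.

We split the likelihood ratio by degree and compute second moments with two copies of the input. Both devices come from detection theory \cite{ingster,kwb}. Let $u_i'$ correspond to an independent copy of the input, and put $\omega_i=\langle u_i,u_i'\rangle=O(\Delta^2)$ and $\Omega=\sum_i\omega_i$. We prove Eq.~(\ref{eq:block}) along any sequence of inputs with $\Delta\to0$ for which either $n\Delta^2\to0$, or
\begin{equation}
n\Delta^2=O(1),\qquad Z=O(n\Delta^4),\qquad \E\Omega^4=o(n\Delta^4).
\label{eq:alt}
\end{equation}
The second case is needed in Appendix~\ref{a:quartic}.

\begin{proof}[Proof of Theorem~\ref{t:block}]
In both cases $M:=Z+n\Delta^4\to0$. Expand
\[
p/f_0^{\otimes n}=\E\prod_i[1+u_i(r_i)]=1+Y+Y_*,
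\]
where $Y$ collects the products of one or two factors $u_i$. Each $u_i$ has mean zero under $f_0$, so terms with different index sets are orthogonal.

\emph{Second moment of $Y$.} We have $N(\Delta v)^4=O(M)$ and $N(u-\Delta v)^4=O(n^2\Delta^8)=o(M)$. Hence $N(u)^4=N(\Delta v)^4+o(M)$. The diagonal terms of these two sums differ by $O(n\Delta^5)$ in total. Therefore
\begin{equation}
\|Y\|^2=2Z+o(M),\qquad \E\Omega^2=N(u)^4=O(M).
\end{equation}

\emph{Fourth moment of $Y$.} Martingale differences satisfy $\|\sum\chi_i\|_4^2\le K\sum\|\chi_i\|_4^2$, by the inequalities of Burkholder \cite{burk} and Minkowski. Applying this once to the single sum and twice to the double sum gives
\[
\|Y\|_4^2\le K\Big(\sum_i\|\E u_i\|_4^2+\sum_{i<j}\|\E\,u_i\otimes u_j\|_4^2\Big).
\]
Now $u_i=\Delta v_i+O(\Delta^2)$ in $L^4$, and the $v_i$ lie in a fixed finite-dimensional space, on which all norms are equivalent. Thus $\|Y\|_4^2=O(Z+n\Delta^4+n^2\Delta^6)=O(M)$.

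\emph{The remainder.} Let $\Sigma=\sum\omega_i^2=O(n\Delta^4)$. Since $\Omega$ is bounded, $\prod(1+\omega_i)=\exp(\Omega)[1-\Sigma/2+O(n\Delta^6)]$. By orthogonality,
\[
\|Y_*\|^2=\E\Big[\prod_i(1+\omega_i)-1-\Omega-\tfrac12(\Omega^2-\Sigma)\Big]
=O\big(\E|\Omega|^3+n\Delta^4\E|\Omega|+n\Delta^6\big).
\]
The last two terms are $o(M)$. In the first case $\E|\Omega|^3=O(n\Delta^2M)=o(M)$. In the second, $\E|\Omega|^3\le(\E\Omega^2\,\E\Omega^4)^{1/2}=o(M)$. So $\|Y_*\|^2=o(M)$.

\emph{The divergence.} For $y\ge-1$,
\[
(1+y)\ln(1+y)=y+y^2/2+O(\psi(y)),\qquad \psi(y)=y^2\min(1,|y|).
\]
Since $\psi(y+y_*)\le8(|y|^3+y_*^2)$, we obtain
\[
D_{\rm KL}[p\,\|\,f_0^{\otimes n}]=\tfrac12\|Y+Y_*\|^2+O(\|Y\|_4^3+\|Y_*\|^2)=Z+o(M).
\]
Substitution into Eq.~(\ref{eq:mi}) finishes the proof.
\end{proof}

\section{The variational formula}\label{a:var}

For a stationary input,
\begin{equation}
\frac Zn=\frac12\|\E u_0\|^2+\frac{\Delta^4}2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\|c_k\|^2,
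\qquad \E u_0=\Delta\beta e+\Delta^2\mu(h)+O(\Delta^3).
\label{eq:Zstat}
\end{equation}

\begin{lem}\label{l:stat}
Every input satisfies
\begin{equation}
\capa\ge I_n/n-K\Delta^2/n,
\label{eq:ach}
\end{equation}
where $K$ depends only on the channel. There are stationary binary inputs $\mu_\Delta$ with the following property. For every $\eta\in(0,1)$ there is $\delta>0$ such that, under $\mu_\Delta$ and for all $n\Delta^2\le\delta$,
\begin{equation}
\capa\le\E\,d(\Delta w_0)-(1-\eta)Z/n+\eta\Delta^4 .
\label{eq:conv}
\end{equation}
\end{lem}

\begin{proof}
Send independent blocks of $n+m$ inputs and discard the first $m$ responses of each. This gives $\capa\ge I_n/(n+m)$, and Eq.~(\ref{eq:ach}) follows from $I_n=O(n\Delta^2)$.

By conditional independence, MI is subadditive over disjoint blocks of responses. Moreover, $I_n$ is concave and weakly continuous in the input law. Take nearly optimal inputs of increasing length, average their time shifts, and pass to a weak limit. The limit is stationary. Subadditivity, averaged over the $n$ offsets of a partition into $n$-blocks, shows that it satisfies $\capa\le I_n/n$ for every $n$. Theorem~\ref{t:block} then gives Eq.~(\ref{eq:conv}) for this input.

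Now round each $x_i$ independently to $\pm1$, preserving its conditional mean, and let $\vartheta=\E(1-x_0^2)$. The mean absolute change of a symbol is $\vartheta$. Rounding increases $\Delta^2\E d_2$ by $\frac12\Delta^2\vartheta\,\tr\mathbf G$. It preserves $\E v_0$ and all $c_k$ with $k>m$. It changes $\E d_3$, $\E d_4$ and the remaining $c_k$ by $O(\vartheta)$, and $\E u_0$ by $O(\Delta^2\vartheta)$. The other changes in Eq.~(\ref{eq:conv}) are therefore $O(\Delta^3\vartheta+\Delta^5)$. Since $\tr\mathbf G>0$ and $\eta$ is arbitrary, the rounded input serves as $\mu_\Delta$.
\end{proof}

We next use strict complementarity \cite{gt}. A linear program in nonnegative variables with a finite optimum has a dual optimum whose slack is positive exactly at the variables that vanish in every primal optimum. For flows, the dual variables of the conservation constraints enter the slack as a difference of vertex potentials. This difference averages to zero under every flow.

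The program for $a_2$ gives an edge function $\sigma\ge0$ with zero set $\Gamma_2$. Call $\lambda$ a \emph{multiplier} if $\tau(y)+\lambda y\le a_3$ for all $y$. Maximizing $\phi(d_3)+\lambda\beta$ over flows on $\Gamma_2$ gives a slack $\sigma_\lambda$ that is nonnegative on $\Gamma_2$ and zero on $\Gamma_3$. We extend it to all edges by the same formula, with zero potential at the other vertices. Then every flow satisfies
\begin{equation}
\phi(\sigma)=a_2-\phi(d_2),\qquad \phi(\sigma_\lambda)=a_3-\phi(d_3)-\lambda\beta .
\label{eq:slack}
\end{equation}
The program for $a_3$ gives one multiplier $\lambda_0$ for which we can take $\sigma_{\lambda_0}>0$ on $\Gamma_2\setminus\Gamma_3$.

For a stationary binary input let $\rho_j=\Pr(w_0\notin\Gamma_j)$, and define
\begin{align}
Q_n&=\frac{N(v_1,\dots,v_n)^4}{4n}=\frac14\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\|c_k\|^2,\\
\loss_n&=\mu(\Delta^2\sigma+\Delta^3\sigma_\lambda)+\lambda\Delta^3\beta+\tfrac12\Delta^2\beta^2+\Delta^4Q_n .
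\label{eq:loss}
\end{align}
By Eq.~(\ref{eq:slack}), $\loss_n$ does not depend on $\lambda$. Choosing $\lambda_0$ shows that, for small $\Delta$,
\begin{equation}
\Delta^2\rho_2+\Delta^3\rho_3+\Delta^2\beta^2+\Delta^4Q_n\le K(\loss_n+K\Delta^4).
\label{eq:coer}
\end{equation}

By Eq.~(\ref{eq:Zstat}),
\[
a(\Delta)-\E\,d(\Delta w_0)+Z/n=\loss_n+O(\Delta^3|\beta|+\Delta^4).
\]
We combine this with Theorem~\ref{t:block} and Lemma~\ref{l:stat}, and absorb the errors by Eq.~(\ref{eq:coer}) and $\Delta^3|\beta|\le\eta\Delta^2\beta^2+\Delta^4/\eta$. It follows that for every $\eta\in(0,1)$ there are $\delta$ and $K_\eta$ such that
\begin{equation}
(1-\eta)\loss_n(\mu_\Delta)-K_\eta\Delta^4\ \le\ \defi\ \le\ (1+\eta)\loss_n(\mu)+K_\eta\Delta^4+K\Delta^2/n
\label{eq:sand}
\end{equation}
for $n\Delta^2\le\delta$ and every stationary binary $\mu$. In particular $\defi\ge-O(\Delta^4)$.

\begin{proof}[Proof of Theorem~\ref{t:var}]
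Let $\bar c_k=c_k-\beta^2e\otimes e$ and $Q^*=\frac14\sum_{k\in\mathbb Z}\|\bar c_k\|^2$. Let $\loss^*$ be Eq.~(\ref{eq:loss}) with $Q^*$ in place of $Q_n$. Then $a(\Delta)-\Phi=\inf\loss^*$, and Eq.~(\ref{eq:coer}) holds for the starred quantities too. Take $n=\lfloor\delta\Delta^{-2}\rfloor$.

The triangle inequality for $N$ gives $Q_n\le(1+\eta)Q^*+K_\eta n\beta^4$. For sufficiently small $\delta$ we have $K_\eta\Delta^4n\beta^4\le\eta\Delta^2\beta^2$. Hence $\loss_n\le(1+K\eta)\loss^*+O(\Delta^4)$, and Eq.~(\ref{eq:sand}) gives the required upper bound on $\defi$.

For the lower bound, concatenate independent $n$-blocks of $\mu_\Delta$ with a uniform offset. This preserves $\beta$, changes the flow by $O(1/n)$, and multiplies ${\rm Cov}(x_0,x_k)$ by $(1-|k|/n)_+$. So $\bar c_k$ becomes $(1-|k|/n)_+\bar c_k+O(1/n)$ and vanishes for $|k|>n+m$. As centering does not increase $N$, the new input has $Q^*\le Q_n(\mu_\Delta)+O(1)$. Therefore $\inf\loss^*\le\loss_n(\mu_\Delta)+O(\Delta^4/\delta)$, and Eq.~(\ref{eq:sand}) completes the proof.
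\end{proof}

\section{The three types}\label{a:types}

\subsection{Two operations on inputs}

\emph{Joining.} The support of a flow is a union of simple cycles. In its lift, the components are therefore strongly connected, and each vertex lies on a closed walk of length $P$. Put $b_0=2^mP$. Two vertices with equal clock in one component can be joined there by a walk of length exactly $b_0$: take a simple path and add such closed walks.

Consider a stationary sequence of \emph{pieces}, that is, walks of length $b\in P\mathbb N$, $b>b_0$, that start at clock zero. To join them, replace the first $b_0$ edges of each piece by a walk from the end of the preceding piece. A uniform time offset makes both the unjoined and the joined edge sequences stationary. They differ at $O(1)$ fixed positions per period. The second moments of the difference are thus $O(1/b)$, and they vanish unless the lag is within $O(1)$ of $b\mathbb Z$. Hence joining changes
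\begin{equation}
\text{the law of }w_0\text{ by }O(1/b),\qquad Q_n^{1/4}\text{ by }O\big((1+n/b^3)^{1/4}\big).
\label{eq:join}
\end{equation}

\emph{Overwriting.} Call the channel \emph{rigid} if all ground flows have $\beta=0$. Decomposition into simple cycles then gives $\beta=O(\rho_2)$ for every flow.

Otherwise $\tau$ is concave and piecewise linear near zero. For a small $y_0>0$, choose ground flows $\phi_\pm$ that attain $\tau(\pm y_0)$. The one-sided slopes of $\tau$ give multipliers $\lambda_\pm$ with
\begin{equation}
\phi_\pm(\sigma)=\phi_\pm(\sigma_{\lambda_\pm})=0,\qquad \dot\tau(\xi)=-\lambda_\pm\xi\quad(\pm\xi\ge0).
\label{eq:pm}
\end{equation}
Divide time into intervals of length $\ell$ with a uniform offset, and select each interval independently with probability $\epsilon$. On the selected intervals, replace the input by an independent stationary input with flow $\phi_\pm$. The effect is
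\begin{equation}
\begin{gathered}
\beta\mapsto(1-\epsilon)\beta\pm\epsilon y_0,\qquad
\phi\mapsto(1-\epsilon)\phi+\epsilon\phi_\pm+O(\epsilon/\ell),\\
Q_n^{1/4}\mapsto Q_n^{1/4}+O\big((\epsilon^2\ell+\epsilon^4n)^{1/4}\big).
\end{gathered}
\label{eq:over}
\end{equation}
The last estimate holds because two windows are both altered with probability $O(\epsilon)$ at lags up to $\ell+m$, and with probability $O(\epsilon^2)$ at larger lags. In particular, a small $\beta$ can be cancelled exactly with $\epsilon=O(|\beta|)$.

\subsection{Order of the deficit}

For types I and II, that is $j=1,2$, put $\nu=3$ and $\nu=7/2$ respectively, and
\begin{equation}
L=\Delta^{\nu-4},\qquad n=\lfloor\Delta^{-7/4}\rfloor,\qquad \ell=\lfloor\Delta^{-5/4}\rfloor .
\label{eq:scales}
\end{equation}

\begin{lem}\label{l:order}
For types I and II, $\defi/\Delta^\nu$ stays between two positive constants as $\Delta\to0$. For type III, $\defi=O(\Delta^{18/5})$.
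\end{lem}

\begin{proof}
\emph{Lower bounds.} Let $j\le2$. There is $c>0$ such that every walk in $\tilde\Gamma_{j+1}$ of sufficiently large length $b$ satisfies
\[
\frac{\#\{i:w_i\notin\Gamma_3\}}b+\sum_z\Big\|\frac1b\sum_{i\equiv z\ ({\rm mod}\ P)}v_i\Big\|^2\ge c .
\]
Otherwise a limit of empirical edge distributions would be a balanced flow in one component of $\tilde\Gamma_{j+1}$. Take expectations with $b=\lfloor L\rfloor$. Using $|\E\langle v_0,v_k\rangle|\le\sqrt{m+1}\,\|c_k\|$ and the Cauchy--Schwarz inequality, we get
\[
c(1-L\rho_{j+1})\le\rho_3+K\sqrt{Q_n/L}.
\]
Suppose that $\defi\le o(\Delta^\nu)$ along a sequence. By Eqs.~(\ref{eq:coer}) and (\ref{eq:sand}), the quantities $L\rho_{j+1}$, $\rho_3$ and $Q_n/L$ then tend to zero under $\mu_\Delta$. This is a contradiction.

\emph{Upper bounds.} For any type, choose a balanced flow inside one component of $\tilde\Gamma_j$. Take independent pieces of its Markov chain and join them within that component. Before joining, all edges are in $\Gamma_3$ and every $v_i$ has mean zero, so $Q_n=O(b)$. After joining,
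\[
\rho_j=0,\qquad \rho_3,\beta=O(1/b),\qquad Q_n=O(b+n/b^3).
\]
For type I, the choice $b\asymp L$ gives $\loss_n=O(\Delta^3)$.

For types II and III we have $\rho_2=0$. In the rigid case this implies $\beta=0$. Otherwise we cancel $\beta$ by overwriting, with $\epsilon=O(1/b)$. Equations~(\ref{eq:loss}), (\ref{eq:pm}) and (\ref{eq:over}) give
\[
\loss_n=O\Big(\frac{\Delta^3}{b}+\frac{\Delta^2}{b\ell}+\Delta^4\Big[b+\frac n{b^3}+\frac\ell{b^2}\Big]\Big),
\]
and the first term is absent for type III. For type II take $b\asymp L$. For type III take $b\asymp\Delta^{-2/5}$, $\ell=b^3$ and $n=b^4$. In each case $n\Delta^2\to0$, and Eq.~(\ref{eq:sand}) gives the claim.
\end{proof}

\subsection{Existence of the constant}

\begin{lem}\label{l:limit}
For types I and II, $\defi/\Delta^\nu$ converges.
\end{lem}

\begin{proof}
Let $\kappa$ be the lower limit. We compress in time an input that is nearly optimal at a much smaller amplitude.

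Given $\Delta$, choose $\Delta'\le\exp(-1/\Delta)$ from a sequence that realizes $\kappa$. Primes refer to $\Delta'$ and $\mu_{\Delta'}$, with $L'$ and $n'$ as in Eq.~(\ref{eq:scales}) and $Q'=Q_{n'}(\mu_{\Delta'})$. Every negative power of $L'$ is smaller than any power of $\Delta$. For $\lambda\in\{\lambda_0,\lambda_\pm\}$ put
\[
W_\Delta(\phi)=\Delta^{-\nu}\phi(\Delta^2\sigma+\Delta^3\sigma_\lambda)=
\begin{cases}L\phi(\sigma)+\phi(\sigma_\lambda)&\text{for type I},\\
L^3\phi(\sigma)+L\phi(\sigma_\lambda)&\text{for type II}.\end{cases}
\]
Equations~(\ref{eq:loss})--(\ref{eq:sand}) give
\begin{equation}
W_{\Delta'}(\phi')+Q'/L'\le\kappa+o(1).
\label{eq:primed}
\end{equation}
They also give $\rho_{j+1}'=O(1/L')$, $\beta'^2=O(\Delta')$ and $Q'=O(L')$. For type II they give $\rho_2'=O(L'^{-3})$.

\emph{Sampling.} Choose multiples $b,B$ of $P$ with $b=L^{9/10}+O(1)$ and $B=bL'/L+O(1)$. For $q\in\mathbb Z$, let $s_q$ be uniform on the multiples of $P$ in $[qB,(q+1)B)$, independently of everything else. Piece $q$ consists of the edges $w'_{i+s_q}$ with $qb<i\le(q+1)b$. Each of these edges has law $\phi'$.

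Let $T(y)=(1-|y|)_+$. After the uniform offset, two sites at lag $k\ge b$ are $r\ge1$ pieces apart with probability $T(k/b-r)$. Their lag in the original input is $l\equiv k\pmod P$ with probability
\[
\pi(k,l)=\frac PB\sum_rT\Big(\frac kb-r\Big)\,T\Big(\frac{l-k}B-r\Big).
\]
By Jensen's inequality, the unjoined sequence has $\|c_k\|^2\le\sum_l\pi(k,l)\|c_l'\|^2$.

The function $T$ is 1-Lipschitz, $\sum_{k\equiv l}T(k/b-r)=b/P$, and $\sum_rT(l/B-r)=1$. Hence
\[
\sum_{b\le k<n}\pi(k,l)\le\frac bB\,[1+O(n^2/B)].
\]
Only lags $0<l=O(nB)=o(n')$ occur. The unjoined sequence therefore satisfies
\begin{equation}
Q_n/L\le Q'/L'+o(1),
\label{eq:Qcomp}
\end{equation}
where the lags $|k|<b$ contribute $O(b/L)$.

\emph{Joining.} The two endpoints of each required connection are linked by a stretch of the original lifted walk, of length $s_q-s_{q-1}+b_0$. Erase the loops of this stretch. Then pad it to length $b_0$ with closed walks of length $P$ at its final vertex. These closed walks can be taken in $\tilde\Gamma_{j+1}$, except on an event of probability at most $\rho'_{j+1}$.

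The mean length of the stretch is $B+b_0$. So for each edge $w\notin\Gamma_{j+1}$, the new flow $\phi$ satisfies $b\phi(w)\le(B+b)\phi'(w)+b_0\rho'_{j+1}$. Hence
\[
L\phi(w)\le L'\phi'(w)+O(L/L')\quad(w\notin\Gamma_{j+1}),\qquad \phi=\phi'+O(1/b).
\]
For type I this gives $W_\Delta(\phi)\le W_{\Delta'}(\phi')+o(1)$ directly. For type II it gives $\rho_2=O(1/L')$. The same inequality for $W$ follows, because $\sigma_\lambda$ is zero on $\Gamma_3$ and nonnegative on $\Gamma_2$. Since $n/b^3=o(L)$, Eq.~(\ref{eq:join}) shows that Eq.~(\ref{eq:Qcomp}) remains valid.

\emph{The mean.} We now have $\beta=O(1/b)$. For type I, the two terms containing $\beta$ in Eq.~(\ref{eq:loss}) are $o(\Delta^3)$. For rigid type II they are negligible, as $\beta=O(\rho_2)$. For nonrigid type II we cancel $\beta$ by overwriting, with $\epsilon=O(L^{-9/10})$, and use the corresponding $\lambda_\pm$. Here $\ell\asymp L^{5/2}$ and $n\asymp L^{7/2}$, so $L^3\epsilon/\ell=o(1)$ and $\epsilon^2\ell+\epsilon^4n=o(L)$. By Eqs.~(\ref{eq:pm}) and (\ref{eq:over}), the bounds on $W$ and $Q_n$ are preserved.

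In all cases, Eq.~(\ref{eq:primed}) yields $\loss_n\le[\kappa+o(1)]\Delta^\nu$. By Eq.~(\ref{eq:sand}), the upper limit of $\defi/\Delta^\nu$ is at most $\kappa$.
\end{proof}

\section{The quartic coefficient}\label{a:quartic}

Call a stationary input on $\Gamma_3$ \emph{admissible} if $S=\sum_{k\ge1}\|c_k\|^2$ is finite.

\begin{lem}\label{l:adm}
An admissible input exists if and only if the channel is regular. Each admissible input has $\beta=0$. Given such an input and $\eta>0$, there is another one with the same flow, with $S$ larger by at most $\eta$, that is a finite mixture of finitely dependent edge sequences in each of which $\E v_i=0$ for all $i$.
\end{lem}

\begin{proof}
Suppose that $\tilde\phi$ is balanced and has connected support. Let $\phi$ be its projection and $\Gamma$ the support of $\phi$. The lift of $\phi$ with a uniform clock is the average of the clock shifts of $\tilde\phi$. Each shift is balanced and lies in one component of $\tilde\Gamma$. So the Markov chain of $\phi$ has $\E v_i=0$ conditionally on the component and the initial clock. Under this conditioning its $P$-step chain is irreducible and aperiodic. Hence $c_k$ decays exponentially, and the chain is admissible.

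Conversely, let $\mu$ be admissible, with flow $\phi$ supported on $\Gamma$. Attach an independent uniform clock. Let $\Xi$ record the initial clock and the component of $\tilde\Gamma$ that contains the walk. It takes finitely many values and is invariant under a time shift by $P$. Since $c_k\to0$, the averages of $v_{i+lP}$ over $l$ tend to zero in mean square. Thus $\E[v_i\,|\,\Xi]=0$. So $\beta=0$, and the normalized restriction of the lifted flow to any component is balanced with connected support. This proves regularity.

For the last assertion, condition on $\Xi$ and let $\pi$ be the law of the vertex at time zero. Run the Markov chain of $\phi$ from $\pi$ for $2b_1$ steps, with $b_1\in P\mathbb N$. Let $\Pi$ be the joint law of the endpoints. Let $\Pi_o$ be its part on the event that the middle vertex is a fixed $o$ with $\pi(o)>0$. As $b_1\to\infty$, we have $\Pi\to\pi\otimes\pi$ and $\Pi_o\to\pi(o)\,\pi\otimes\pi$.

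For a large fixed $b_1$, common to all values of $\Xi$, the measure $\Pi_o+\pi\otimes\pi-\Pi$ is therefore nonnegative. It has the same marginals as $\Pi_o$. Substitute it for $\Pi_o$, keeping the conditional law of each half of the walk given its endpoints. In the resulting \emph{bridge}, each half has its original law, and the two endpoints are independent.

Still conditionally on $\Xi$, take independent pieces of $\mu$ of length $b\in P\mathbb N$. Between consecutive pieces insert bridges, drawn conditionally on their endpoints. Every edge has the same conditional law as under $\mu$, and the sequence is $O(b)$-dependent. Average over $\Xi$ and a uniform offset. Pairs of sites in one piece contribute $c_k$, pairs in different pieces contribute zero, and pairs that meet a bridge have probability $O(1/b)$. The new second moments are thus $\vartheta_kc_k+O(1/b)$ with $0\le\vartheta_k\le1$, and they vanish beyond lag $O(b)$. So $\sqrt S$ increases by at most $O(b^{-1/2})$.
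\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:class}]
Lemmas~\ref{l:order} and~\ref{l:limit} give the three displayed expansions. It remains to treat the order $\Delta^4$.

\emph{Converse.} Suppose that $\defi/\Delta^4$ is bounded above along a sequence. By Eqs.~(\ref{eq:coer}) and (\ref{eq:sand}), $\mu_\Delta$ has $\rho_2=O(\Delta^2)$, $\rho_3=O(\Delta)$ and $\beta=O(\Delta)$. Along a subsequence, $\mu_\Delta$ converges weakly to a stationary input $\mu$ on $\Gamma_3$, and $\beta/\Delta\to\xi$. In the rigid case $\xi=0$.

Choose a multiplier with $-\lambda\xi=\dot\tau(\xi)$. For small $\Delta$ we have $\Delta^2\sigma+\Delta^3\sigma_\lambda\ge0$. Equations~(\ref{eq:Zstat}), (\ref{eq:conv}) and (\ref{eq:slack}) then give, for each fixed $n$,
\[
\limsup\frac{-\defi}{\Delta^4}\le\mu(d_4)+\dot\tau(\xi)-\frac12\|\xi e+\mu(h)\|^2-\frac12\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\|c_k\|^2 .
\]
Let $n\to\infty$. The input $\mu$ must be admissible, so the channel is regular, and the upper limit is at most $a_4$. This also shows that $\defi/\Delta^4\to+\infty$ for every channel that is not regular.

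\emph{Achievability.} Let the channel be regular. Lemma~\ref{l:adm} gives $a_4>-\infty$. Also $a_4<\infty$, because either $\xi=0$ is forced, or $\|e\|=1$ and $\dot\tau$ grows at most linearly. By the same lemma, it suffices to attain the value in Eq.~(\ref{eq:a4}) for a fixed $\xi$ with $\dot\tau(\xi)$ finite and a fixed mixture $\mu$ of the kind described there.

Take $n=\lfloor A\Delta^{-2}\rfloor$ with $A$ fixed. If $\xi\ne0$, overwrite $\mu$ using the sign of $\xi$, $\epsilon=\Delta|\xi|/y_0$ and $\ell=\lfloor\Delta^{-5/4}\rfloor$. Then $\beta=\Delta\xi$, $\Delta^2\epsilon/\ell=o(\Delta^4)$ and $\epsilon^2\ell+\epsilon^4n\to0$. Equations~(\ref{eq:Zstat}), (\ref{eq:pm}) and (\ref{eq:over}) give
\begin{align*}
\E\,d(\Delta w_0)&=a(\Delta)+\Delta^4[\mu(d_4)+\dot\tau(\xi)+o(1)],\\
Z/n&=\tfrac12\Delta^4\big[\|\xi e+\mu(h)\|^2+S+o(1)\big].
\end{align*}

We check the last condition in Eq.~(\ref{eq:alt}). Before overwriting, condition on the mixture components of both copies of the input. The $\omega_i$ are then finitely dependent and of size $O(\Delta^2)$, with means $O(\Delta^4)$. Hence
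\[
\E\Omega^4=O(n^2\Delta^8+n^4\Delta^{16})=O(\Delta^4).
\]
Overwriting changes $\Omega$ by at most $O(\Delta^2\ell)$ times the number of selected intervals that meet the block in either copy. This number is dominated by a binomial variable of mean $O(\epsilon n/\ell)=o(1)$. So $\E\Omega^4=O(\Delta^4+\Delta^8\ell^4)=O(\Delta^3)=o(n\Delta^4)$.

Equation~(\ref{eq:block}) therefore applies. By Eq.~(\ref{eq:ach}), the lower limit of $-\defi/\Delta^4$ is at least the chosen value in Eq.~(\ref{eq:a4}) minus $K/A$. Letting $A\to\infty$ completes the proof.
\end{proof}

\end{document}
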